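# Closed-Form Variational Inference Is Turing Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-form updates are usually taken as evidence that inference in a model is tractable. We show that they can carry out any computation. We construct one finite factor graph from Gaussian priors, scalar bilinear factors and equality nodes, together with one initial belief. Under every cyclic schedule and for all data, mean-field variational message passing on this graph decreases the Bethe free energy and converges along a path of finite length. Yet no algorithm can approximate its limit from the data to a certain fixed accuracy. For data encoding a program that never halts, all means tend to zero. For data encoding a program that halts, the limit lies a fixed distance away and has a lower free energy by a fixed margin. The exact posterior moments and the global minimum of the free energy are computable for the same graph. It follows that closed-form variational inference has no sound general stopping rule and no computable rate of convergence. The same holds for cyclic coordinate descent on a least-squares problem of fixed size.

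## 1 Introduction

A deterministic language with a few instructions and a loop can express every algorithm. In exchange, nobody can predict what an arbitrary program will do. Variational inference seems to have made the opposite trade. It stores finitely many means and variances, each step lowers a free energy that is bounded below, and the iterates settle down.

Lukashchuk et al. (2026) propose to treat such inference as a programming language. Five factor types form its alphabet, factor graphs are its programs, and variational message passing (VMP) is its runtime. They show that the updates of every well-typed graph have closed form, and that growing graphs approximate any continuous function. They also distinguish this runtime from an ordinary one, since it optimizes an objective.

These results describe single updates and the functions a graph can represent. We ask about the iteration: *what can the runtime compute, and can its answer be predicted?* We find that a single finite graph can run every program. An unbounded computation fits on a descent path of finite length, and its outcome decides where the path ends.

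We keep the language analogy. Section 2 fixes the alphabet, Section 3 composes the graph, and Section 4 follows the runtime on it. Our contributions are:

1. We prove that VMP on finite, conditionally conjugate Gaussian graphs recognizes every recursively enumerable set (Theorem 1). The input enters only through the data, the same graph serves every cyclic schedule, and no non-conjugate link is used.
2. We give a Bayesian model whose exact posterior moments are computable, but whose VMP limit is not, although that limit always exists (Corollary 1).
3. We transfer the result to cyclic coordinate descent on a coercive quartic polynomial in a fixed number of variables (Corollary 2).

## 2 The Alphabet

We use three of the five letters: the normal prior $\mathcal N(x_i\mid0,\pi_i^{-1})$, the equality node, and the scalar softdot
$$[z\mid w,\phi]_\tau=\mathcal N(z\mid w\phi,\tau^{-1}).$$
We call $z$ the *output* of the softdot, and $w,\phi$ its *multipliers*.

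**Definition 1 (Conjugate graph).** A conjugate graph has finitely many real latent variables, each with a normal prior of precision $\pi_i>0$, shared through equality nodes. Its other factors are softdots with a clamped precision $\tau>0$, two distinct latent multipliers, and an output that is clamped or is a third latent variable. Some clamped outputs are designated as the data $y$.

These are proper graphs in the sense of Lukashchuk et al. The product $f$ of the factors is the unnormalized posterior of a regression model with independent Gaussian priors and Gaussian noise. In that reading, a softdot with a latent output records the value $0$ for a noisy observation of $w\phi-z$.

For $q=\prod_i\mathcal N(x_i\mid m_i,v_i)$, the Bethe free energy is $F_y(q)=\mathbb E_q[-\log f]-\mathbb H[q]$. VMP (Winn and Bishop, 2005) updates a variable by recomputing and multiplying its incoming messages. This gives $v_i\leftarrow1/D_i$ and
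$$
\begin{aligned}
D_i&=\pi_i+\sum_{[x_i\mid w,\phi]_\tau}\tau+\sum_{[z\mid x_i,\phi]_\tau}\tau(m_\phi^2+v_\phi),\\
m_i&\leftarrow\frac1{D_i}\Big(\sum_{[x_i\mid w,\phi]_\tau}\tau m_wm_\phi+\sum_{[z\mid x_i,\phi]_\tau}\tau m_zm_\phi\Big).
\end{aligned}\tag{1}
$$
The update minimizes $F_y$ exactly over the marginal of $x_i$, so this is also coordinate ascent variational inference. A *schedule* is an ordering of the variables. A *sweep* updates each variable once in that order, and the runtime repeats sweeps forever.

## 3 The Grammar

Fix a recursively enumerable set $\mathcal A\subset\mathbb N$. There is a counter machine that halts exactly on the inputs in $\mathcal A$ (Minsky, 1967). We may assume that it starts in a non-halting state and idles after halting.

The graph has four parts. A *clock* spirals slowly into a degenerate stationary point. Each half-turn drives a ring of *registers* through one machine step. A *trigger* reads the halting flag after each step and can push the beliefs away from the stationary point. A *loader* turns the data into the starting configuration.

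### 3.1 A word for programs

Our signals will shrink to zero, so we store information in ratios. For positive vectors put
$$\operatorname d(x,x')=\max_i\log\frac{x_i}{x_i'}-\min_i\log\frac{x_i}{x_i'},\qquad \operatorname{sp}(x)=\operatorname d(x,\mathbf 1).$$
A *layer* is a map in which each output coordinate is a nonempty sum of products of two distinct input coordinates.

**Lemma 1 (Program).** There are $L\ge3$, registers indexed by $k\in\mathbb Z/L$, layers $Q_k$ from register $k-1$ to register $k$, coordinates $H,H',R,R'$ of register $0$, and computable integer vectors $e(n,N)$ with entries in $[0,N^3]$, with the following property. Fix $C_0$, let $N$ be large, and let $n\le N$. Suppose a finite or infinite sequence of positive vectors satisfies
$$\operatorname d(x_0,4^{e(n,N)})\le C_0,\qquad \operatorname d(x_j,Q_j(x_{j-1}))\le1.$$
Then:

(a) $\operatorname{sp}(x_j)\le CN^2(N+j)2^{j/L}$.

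(b) For $j=iL$, the ratio $x_j[R]x_j[R']/(x_j[H]x_j[H'])$ is at most $1/10$ if the machine halts on input $n$ within $i$ steps, and at least $10$ otherwise.

The proof is in Appendix A.

### 3.2 A word for time

Sequential updates break the symmetry between variables, and near a degenerate stationary point this produces rotation. Define
$$\varepsilon=\sin^2\frac{\pi}{4L},\qquad\lambda(s)=\varepsilon+\sin^2\frac{\pi s}{L},\qquad h(s)=\varepsilon-\sin^2\frac{\pi s}{L}.$$
Thus $h(s)>0$ exactly when $s$ is at distance less than $1/4$ from $L\mathbb Z$.

**Lemma 2 (Clock).** Let $\beta_0>0$. There is a conjugate graph with real algebraic constants, no data, all $\pi_i\ge1$, and a stationary belief with zero means. It has two distinguished variables $u_1,u_2$, and linear forms $\ell_k^\pm$ ($k\in\mathbb Z/L$) and $\ell_*$ in its means, with nonnegative algebraic coefficients.

For every schedule there are analytic coordinates $(\zeta,\eta)$ centered at that belief, with $\zeta\in\mathbb C$, a norm on $\eta$, and constants $\gamma,c>0$ and $0<\beta<\beta_0$. Write $\zeta=re^{\mathrm i\pi s/L}$ and call $s$ the *phase*. Near the origin, possibly after exchanging the labels $\pm$:

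(a) One sweep gives
$$\zeta^+=\zeta-\gamma(1-\mathrm i\beta)r^{10}\zeta+O(r^{12}+|\eta|^{12}),\qquad|\eta^+|\le(1-c)|\eta|+O(r^{12}).$$

(b) $\ell_k^\pm=-r^8\lambda(\pm s-k)+O(r^9+|\eta|)$ and $\ell_*=-r^6h(s)+O(r^7+|\eta|)$.

(c) The free energy differs from its stationary value by $O(r^{12}+|\eta|^2)$.

(d) Adding $\mathbf f=(f_1,f_2)$ to the numerators in (1) for $u_1,u_2$ changes $\zeta^+$ by $M\mathbf f+O(|\mathbf f|(|\mathbf f|+r+|\eta|))$, where $M:\mathbb R^2\to\mathbb C$ is linear and invertible.

The proof is in Appendix B. We choose $\beta_0$ so that $\kappa=2\pi/(L\beta)$ exceeds a threshold, needed in Section 4.4, that depends only on $L$.

### 3.3 Writing the sentence

Let $\delta>0$ be a small rational number. Let $J$ be a constant and $\ell=\sum_p\ell(p)m_p$ a form from Lemma 2. To *couple* $w$ and $\phi$ with strength $J+\delta\ell$, we add $[J/\delta\mid w,\phi]_\delta$ and, for each clock variable with $\ell(p)>0$, the factor $[p\mid w,\phi]_{\delta\ell(p)}$. All other softdots below have precision $\delta$.

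**Trigger.** Take variables $b,a,a'$. Add $[b\mid a,a']$, and couple $b$ to each of $a,a'$ with strength $-2^{-1/2}+\delta\ell_*$.

**Machine.** Build two copies of the following, one with $\ell_k=\ell_k^+$ and one with $\ell_k=\ell_k^-$.

- Each coordinate $x$ of register $k$ is a variable, coupled to a private twin $\tilde x$ with strength $1+\delta\ell_k$.
- Each product $x'x''$ in coordinate $x$ of $Q_k$ contributes $[x\mid x',x'']$.
- Two *readouts* $\rho_H,\rho_H'$ enter through $[\rho_H\mid H,H']$, $[\rho_H'\mid H,H']$ and $[b\mid\rho_H,\rho_H']$.
- Two more enter through $[\rho_R\mid R,R']$, $[\rho_R'\mid R,R']$ and $[a\mid\rho_R,\rho_R']$.

**Loader.** Couple two variables $\xi,\xi'$ with strength $1/2$. The *targets* are $u_1,u_2$ and the coordinates of both copies of register $0$. For each target $x$ add variables $w_x,\phi_x$ and factors
$$[y_x\mid w_x,\xi],\qquad[y_x'\mid\phi_x,\xi],\qquad[x\mid w_x,\phi_x].$$
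The numbers $y_x,y_x'$ are the data.

Choose $\delta$ so that, at every variable, the precisions of the factors just added sum to at most $1/10$. For a clock variable, subtract this sum from its prior precision. For any other variable, let $\pi_i$ be $1$ minus this sum. With $\omega_i=m_i^2+v_i-1$, expanding the squares gives
$$
F_y=F_{\rm clock}+\frac12\sum_{i}(m_i^2+v_i-\log v_i)+\sum_{[z\mid w,\phi]_\tau}\tau\Big(\frac{\omega_w\omega_\phi}2-m_zm_wm_\phi\Big)+\mathrm{const}(y),\tag{2}
$$
where both sums exclude the variables and factors of the clock.

Let $q^*$ be the stationary belief on the clock and $\mathcal N(0,1)$ elsewhere. It is stationary for every $y$. The initial belief $q^0$ equals $q^*$, except that $\xi$ and $\xi'$ have mean $1$.

## 4 The Runtime

### 4.1 Convergence

**Proposition 1.** On every conjugate graph, for all data, initial beliefs and schedules, VMP converges to a stationary point of $F_y$ along a path of finite length.

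*Proof.* This is the standard Łojasiewicz argument. The function $F_y$ is analytic in $(m,v)$, and the priors make its sublevel sets compact. An update lowers $F_y$ by the Kullback–Leibler divergence between the old and new marginals. On a compact set this is at least a constant times the squared step. Each partial derivative vanishes just after its variable is updated, so the gradient after a sweep is at most a constant times the displacement in that sweep. For an analytic function, a sequence in a compact set with these two properties has finite length and converges to a critical point (Attouch et al., 2013, Theorem 2.9). ∎

### 4.2 Computing messages

Fix a schedule. From now on a variable's name denotes its current mean, $X_k$ is the vector of means in register $k$, and $|X_k|$ is its maximum norm. Constants $c,C$ depend only on the graph and the schedule.

We set the data of the $\ell^-$ machine to zero. By (1), its means and those of its variables $w_x,\phi_x$ then stay zero, so we ignore it. Outside the clock, $D_i=1+\sum\tau\omega_\phi\ge9/10$, and hence
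$$|v_i^+-1|\le\tfrac19\max_\phi\big(m_\phi^2+|v_\phi-1|\big),\tag{3}$$
where $\phi$ ranges over the variables that multiply $x_i$. No softdot has multipliers in two different parts of the graph. The clock therefore evolves as in Lemma 2, except that products of outside means are added to its numerators.

Between two updates of a register coordinate $x$, its twin is updated once. Eliminating the twin gives
$$x^+=g_xx+\frac{\delta}{D_x}\Big(Q_k(X_{k-1})_x+\sum zx'+w_x\phi_x\Big),\qquad g_x=\frac{(1+\delta\ell_k)^2}{D_xD_{\tilde x}}.\tag{4}$$
In the sum, $x'$ belongs to the same register as $x$, and $z$ is a readout or belongs to the next register. The term $w_x\phi_x$ occurs only in register $0$. Here and below, each occurrence of a quantity is read at the moment it is used, so the two factors $1+\delta\ell_k$ may differ slightly.

Put $J=2^{-1/2}-\delta\ell_*$. If the cyclic order of the trigger is $b,a,a'$, eliminating $a$ and $a'$ gives $b^+=Gb+I$, where
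$$G=\frac1{D_b}\Big(\frac{J(J-\delta a'_{\rm old})}{D_a}+\frac{(J-\delta a)^2}{D_{a'}}\Big),\qquad I=\frac\delta{D_b}\Big(\rho_H\rho_H'-\frac{J}{D_a}\rho_R\rho_R'\Big).\tag{5}$$
For the other cyclic order, exchange $a,a'$ in $G$ and replace $J$ by $J-\delta a'$ in $I$.

Let $B=\max(|a|,|a'|,|b|)$. Let $Z$ be the largest of $|\eta|$, the deviations $|v_i-1|$ outside the clock, and the absolute means in the machine and loader. When $r,B,Z$ are small, both the old and the new values of $a,a'$ equal $-b/\sqrt2+O(B(r^6+B+Z)+Z^2)$. Therefore
$$G=1+2\sqrt2\,\delta r^6h(s)+\tfrac32\delta b+O(r^7+B^2+Z),\qquad I=O(Z^2).\tag{6}$$
In these error terms, $B$ and $Z$ are maximized over the current sweep and the two before it.

### 4.3 Loading the input

Put $N=n+n_0$. Throughout, $o(1)$ tends to zero as $n_0\to\infty$, uniformly in $n$ and in time. For nonzero rationals $\alpha_1,\alpha_2$ and a rational $\alpha_3>0$, define $y(n)$ by
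$$y_{u_i}=\frac{\alpha_i}N,\qquad y'_{u_i}=\frac1N,\qquad y_x=y_x'=2^{\,e_x(n,N)-\lfloor\alpha_3N^4\rfloor}\quad(x\text{ in register }0).$$

**Lemma 3 (Loading).** The $\alpha_i$ can be chosen so that, for large $n_0$, after $t_{\rm in}=N^5$ sweeps:

(a) $r\asymp N^{-2}$, $s\in(-0.5,-0.45)$ and $Z\le r^{11}$.

(b) $X_0$ is positive and $\operatorname d(X_0,4^{e(n,N)})\le C$. The other registers, the readouts and the trigger have means $o(|X_0|)$.

(c) The number $\sigma_{\rm in}=-\log|X_0|/\lambda(s)$ is within a factor $3/2$ of $(\delta/\gamma)r^{-2}$.

*Proof.* While the data and target means lie in $[-1,1]$, each updated loader mean is at most $(1/2+1/10)/(9/10)=2/3$ times the largest current one in absolute value. So after $t$ sweeps the loader means are at most $(2/3)^t$. The update $w_x\leftarrow\delta(y_x\xi+x\phi_x)/D_{w_x}$ and its analogue for $\phi_x$ then give $w_x,\phi_x=O(|y_x|(2/3)^t)$. Thus the injection $\delta w_x\phi_x$ in sweep $t$ is $O(|y_xy_x'|2^{-t})$.

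Let $\bar y\le2^{-cN^4}$ be the largest register datum. The smallest is at least $2^{-N^3}\bar y$. We claim that for $t\le N^5$,
$$r=O(N^{-2}),\qquad|\eta|=O(N^{-2}e^{-ct}+N^{-24}),\qquad|X_0|=O(\bar y^2),$$
and that the other registers, the readouts and the trigger are at most $\bar y^3$.

We argue by induction on $t$. The clock bounds follow from Lemma 2(a),(d). They imply that the absolute values of the forms $\ell$ sum to $o(1)$ over these sweeps. By (3)–(5), the products of $g_x$ and of $G$ over any time interval are then $1+o(1)$. The other registers, the readouts and the trigger receive inputs of size $O(\bar y^4)$ per sweep, and $N^5\bar y^4=o(\bar y^3)$. Apart from its injection, register $0$ receives $O(\bar y^5)$ per sweep. This closes the induction. It also shows that the latter contribution is negligible in each coordinate, because $N^5\bar y^5=o(4^{-N^3}\bar y^2)$.

As $N\to\infty$, the ratios $w_x/y_x$ and $\phi_x/y_x'$ converge at each fixed step. Their limits do not depend on the $\alpha_i$ and are positive once the variables have been updated. By dominated convergence, the total injection into $x$ is $(C_x+o(1))y_xy_x'$ with $C_x>0$. This proves (b), and gives
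$$\zeta=N^{-2}\big(M(C_{u_1}\alpha_1,C_{u_2}\alpha_2)+o(1)\big).$$
Since $M$ is invertible, we can choose $\alpha_1,\alpha_2$ to obtain the required phase. The bound on $Z$ follows from the estimates above and (3). Finally, $-\log|X_0|=(2\alpha_3\log2+o(1))N^4$, so a suitable $\alpha_3$ gives (c). ∎

### 4.4 Running the program

For $t\ge t_{\rm in}$, follow the phase continuously and define
$$\sigma_{t_{\rm in}}=\sigma_{\rm in},\qquad\sigma_{t+1}=\sigma_t+2\delta r_t^8,\qquad E_t=e^{-\varepsilon\sigma_t/2}.$$
On the time scale $\sigma$, register $k$ decays at rate $\lambda(s-k)$. Near phase $j$, register $j$ is the slowest to decay. It holds its direction while it overwrites register $j+1$.

Let $t_*$ be the first $t\ge t_{\rm in}$ with $b>10r^6$, and put $t_*=\infty$ if there is none.

**Lemma 4 (Simulation).** For large $n_0$ and $t_{\rm in}\le t\le t_*$,
$$Z\le r^{11},\qquad B\le11r^6,\qquad\text{all machine means are at most }E_t\text{ in absolute value}.\tag{7}$$
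If moreover $|s-iL|\le0.4$ for an integer $i\ge0$, then $I\ge e^{-13\sigma}$ if the machine halts within $i$ steps, and $I\le-e^{-13\sigma}$ otherwise. If $t_*=\infty$, then $r\to0$ and $s\to\infty$.

*Proof.* The bounds (7) hold at $t_{\rm in}$. Steps 1 and 2 show that they persist.

*Step 1: the clock.* Under (7), the outside terms in the clock's numerators are $O(r^{12})$. By Lemma 2(a), the increments per sweep are
$$\Delta r=-\gamma r^{11}(1+O(r)),\qquad\Delta s=\frac{L\gamma\beta}{\pi}r^{10}(1+O(r)).$$
Hence $\sum_tr_t^{11}=o(1)$ and $\Delta\sigma=(\delta/\gamma+o(1))\Delta(r^{-2})$. With Lemma 3(c) this gives
$$\sigma\asymp r^{-2},\qquad\tfrac12\kappa\,\Delta s\le\Delta\log\sigma\le2\kappa\,\Delta s.\tag{8}$$
If these estimates hold forever, then $r\to0$ and $s\to\infty$.

We record three consequences. A phase interval of fixed length takes $\asymp\sigma^5$ sweeps, over which $\sum r^6\asymp\sigma^2$. Since $\Delta\sigma\asymp\sigma^{-4}$, we have $\sum_{t'\ge t}E_{t'}\le e^{-\varepsilon\sigma_t/3}$. Since $\sigma_t=o(t)$, the injections are $O(2^{-t})=O(e^{-2\sigma_t}E_t)$.

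*Step 2: decay rates.* Let $g_k(t)=(1+\delta\ell_k)^2$, read at the start of the sweep. The clock moves by $O(r^{11})$ within a sweep. So for $x$ in register $k$,
$$\log g_x=\log g_k+O(r^{11}),\qquad\log g_k=-(1+O(r))\lambda(s-k)\Delta\sigma.$$
Over any time interval, the products of $g_x$ and of $g_k$ therefore agree up to a factor $1+o(1)$. Define
$$\Lambda_k(t)=\sigma_{\rm in}\lambda(s_{t_{\rm in}}-k)-\sum_{t_{\rm in}\le t'<t}\log g_k(t').$$
Define $\Lambda_{\min}$ in the same way from $\lambda_{\min}(s)=\min_k\lambda(s-k)$ and $\max_kg_k$.

Up to $1+o(1)$, the ratio $\Lambda_k/\sigma$ is a weighted average of past values of $\lambda(s-k)$. By (8), phases more than $\Delta$ in the past have total weight at most $2e^{-\kappa\Delta/2}$. The function $\lambda$ is Lipschitz and lies in $[\varepsilon,1.1]$. Hence, if $\kappa$ is large in terms of $L$,
$$\frac{\Lambda_k}{\sigma\lambda(s-k)},\ \frac{\Lambda_{\min}}{\sigma\lambda_{\min}(s)}\in[0.99,1.01].\tag{9}$$
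We also require $e^{\kappa/8}\ge3/\varepsilon$.

The quadratic machine terms in (4) are $O(E_t)\max_k|X_k|$, and $\sum_t E_t=o(1)$. Iterating (4) therefore gives
$$\max_k|X_k(t)|\le2e^{-\Lambda_{\min}(t)}=o(E_t).\tag{10}$$
Twins are at most twice this bound. The readouts obey
$$\rho_H^+=\delta(HH'+b\rho_H')/D_{\rho_H}\tag{11}$$
and its three analogues, so they too are $o(E_t)$. The bound $Z\le r^{11}$ persists by Lemma 2(a), by (3), and by the decay of the loader.

If $-10r^6\le b\le-5r^6$, then (6) gives $G\le1-cr^6$, while $r^6$ shrinks only by a factor $1-O(r^{10})$. One sweep changes $b$ by $o(r^6)$. So $b$ never falls below $-10r^6$, and $B\le11r^6$ through time $t_*$. This proves (7).

*Step 3: holding and writing.* Put $Y_k=e^{\Lambda_k}X_k$. Variation of constants in (4) gives, coordinatewise and for $t_1\le t$,
$$
\begin{aligned}
Y_k(t)={}&(1+o(1))Y_k(t_1)+\sum_{t_1\le t'<t}(\delta+o(1))e^{\Lambda_k(t')}Q_k(X_{k-1})\\
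&+O\Big(e^{-\varepsilon\sigma_{t_1}/3}\big(1+\max_{[t_1,t]}|Y_k|\big)\Big).
\end{aligned}\tag{12}
$$
In the sum, each coordinate of $X_{k-1}$ is read at time $t'$ or $t'+1$.

Window $j$ runs from the first time with $s\ge j-\frac12$ to the first time with $s\ge j+\frac12$. Window $0$ starts at $t_{\rm in}$. Let $x_j$ be the value of $Y_j$ at the start of window $j$, and let $\sigma[s]$ be the value of $\sigma$ when the phase first reaches $s$. We show by induction that the $x_j$ satisfy the hypotheses of Lemma 1 and that $|x_j|\ge1$. For $j=0$ this follows from Lemma 3.

Assume it up to $j$. In window $j$ we have $\sigma\ge cN^4e^{\kappa j/2}$, so Lemma 1(a) gives $\operatorname{sp}(x_j)=o(\sigma)$. Also $\lambda_{\min}(s)=\lambda(s-j)+o(1)$ there. By (9) and (10), each summand in (12) for $k=j$ is $O(e^{\Lambda_j-2\Lambda_{\min}})=O(E_{t'})$. Consequently
$$Y_j(t)=(1+o(1))\,x_j\quad\text{coordinatewise throughout window }j.\tag{13}$$
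This error does not involve the errors of earlier windows, so it is uniform in $j$.

Now apply (12) to register $j+1$, from phase $j$ to phase $j+\frac12$. By (13) the sum equals
$$(1+o(1))\,\Omega_jQ_{j+1}(x_j),\qquad\Omega_j=\delta\sum_{t'}e^{\Lambda_{j+1}(t')-2\Lambda_j(t')}.$$
We have $\lambda(\frac14)=2\varepsilon$ and $\lambda(\frac34)=\varepsilon+\varepsilon(3-4\varepsilon)^2\ge8\varepsilon$. By (9), the term at phase $j+\frac14$ alone gives
$$\Omega_j\ge\delta e^{3\varepsilon\sigma[j+1/4]}.$$
The old content of the register contributes at most $e^{2\sigma[j]}\le e^{\varepsilon\sigma[j+1/4]}$. Every coordinate of $Q_{j+1}(x_j)$ lies between $e^{-2\operatorname{sp}(x_j)}|x_j|^2$ and $C|x_j|^2$. So both the old content and the last term of (12) are negligible in every coordinate. Hence $x_{j+1}=(1+o(1))\Omega_jQ_{j+1}(x_j)$ and $|x_{j+1}|\ge1$, which completes the induction.

*Step 4: reading the flag.* In window $iL$, (13) shows that each coordinate of $X_0$ is at least $e^{-3\sigma}$ and changes by a factor $1+o(1)$ per sweep. The feedback coefficient in (11) is $o(1)$, and $\asymp\sigma^5$ sweeps of the window precede phase $iL-0.4$. From that phase on,
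$$\rho_H,\rho_H'=(\delta+o(1))HH',\qquad\rho_R,\rho_R'=(\delta+o(1))RR'.$$
By (5),
$$I=\delta^3\big((1+o(1))(HH')^2-(2^{-1/2}+o(1))(RR')^2\big).$$
Lemma 1(b) gives the stated sign and size. ∎

## 5 Expressiveness

So far the result of the computation appears only in the sign of a vanishing input $I$. The trigger is stable when $h<0$, so it forgets its past and takes the sign of $I$. It is unstable when $h>0$, so it amplifies that sign. The term $\frac32\delta b$ in (6) stops the growth of a negative $b$ and accelerates the growth of a positive one.

**Theorem 1 (Turing completeness).** For every recursively enumerable set $\mathcal A$ there are a conjugate graph with real algebraic constants, an initial belief $q^0$, a belief $q^*$ with zero means, and $c_*>0$, such that the following holds for every schedule. For all data $y$, VMP from $q^0$ converges along a path of finite length to a stationary belief $q^\infty(y)$. Moreover, there is a computable sequence of rational data vectors $y(n)$, with entries in $[-1,1]$, such that:

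1. If $n\notin\mathcal A$, then $q^\infty(y(n))=q^*$.
2. If $n\in\mathcal A$, then $F_{y(n)}(q^\infty)\le F_{y(n)}(q^*)-c_*$ and $\max_i|m_i^\infty|\ge c_*$.

*Proof.* Use the graph of Section 3 and the data of Section 4.3. Convergence is Proposition 1. By (8), $\sigma$ changes by a bounded factor over any phase interval of length $L$.

*The machine does not halt.* At phases at distance at least $0.3$ from $L\mathbb Z$, (6) gives $0<G\le1-cr^6$ whenever $b\le r^7$. Start either at $t_{\rm in}$, or at phase $(i-1)L+0.4$ with $b\le0$. Until the next phase of the form $iL-0.4$, the positive part of $b$ is at most its starting value plus the accumulated $|I|$. This total is at most $e^{-c\sigma}\le r^7$.

On $[iL-0.4,\,iL-0.3]$ we have $I\le-e^{-13\sigma}$. If $b$ stayed positive there, it would end below $e^{-c\sigma^2}-e^{-C\sigma}<0$, a contradiction. So $b$ becomes nonpositive. Since $G>0$ and $I<0$, it remains so until phase $iL+0.4$. By induction $t_*=\infty$, and Lemma 4 gives $q^\infty=q^*$.

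*The machine halts.* Suppose $t_*=\infty$, and take $i$ beyond the halting time. Then $I\ge e^{-13\sigma}$ for $|s-iL|\le0.4$. The same argument with signs reversed shows that $b$ is positive by phase $iL-0.3$. It then stays at least $e^{-C\sigma}$ until phase $iL+0.4$. For $|s-iL|\le0.1$, (6) gives $G\ge1+cr^6$, so $b$ reaches $e^{c\sigma^2-C\sigma}>1$. This is a contradiction, so $t_*<\infty$.

*The escape.* At time $t_*$, (7) implies
$$r^6\le b/10,\qquad Z\le b^{7/4},\qquad B\le2b.\tag{14}$$
We show that (14) persists while $b\le b_*$, for a small constant $b_*$ independent of $N$. Under (14), equation (6) gives
$$b(1+\delta b)\le b^+\le b(1+2\delta b),$$
and we have $a,a'=-b/\sqrt2+O(b^2)$. The other quantities behave as follows.

- The norm $|\eta|$ and the variance deviations contract, up to an added $O(b^2)$.
- The loader means contract, and the readouts become $O(bZ+Z^2)$.
- By (1), the registers and twins are at most $(1+O(b^{4/3}))b^{7/4}\le(b^+)^{7/4}$ after the sweep.
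- By Lemma 2(a), $r^+\le r+O(b^2)\le(b^+/10)^{1/6}$.

So (14) persists, and $b$ eventually enters $(b_*,2b_*]$. Summing increments, and using $b^2\le(b^+-b)/\delta$, gives $r\le r_{t_*}+O(b_*)$ at that time. For large $n_0$ this is $O(b_*)$. By (2) and Lemma 2(b),(c),
$$
\begin{aligned}
F_y(q)-F_y(q^*)&=\tfrac12\Big(a+\tfrac b{\sqrt2}\Big)^2+\tfrac12\Big(a'+\tfrac b{\sqrt2}\Big)^2-\delta baa'+O(b^{7/2})\\
&=-\tfrac12\delta b^3+O(b^{7/2})\le-\tfrac14\delta b_*^3.
\end{aligned}
$$
The free energy never increases, so the limit obeys the same bound.

For the means, write $U=-\log f$. The terms of $F_y$ that mix means and variances are nonnegative, so $F_y(m,v)\ge F_y(0,v)+U(m)-U(0)$. The function $F_y(0,\cdot)$ is convex in $\log v$ and stationary at $q^*$, so $F_y(0,v)\ge F_y(q^*)$. Thus $U(m^\infty)-U(0)\le-\delta b_*^3/4$. The polynomial $U$ has uniformly bounded coefficients for data in $[-1,1]$, which bounds $m^\infty$ away from zero. Let $c_*$ be the smallest of these constants over the finitely many schedules. ∎

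No larger class of sets can be recognized by this free-energy test. The iterates are computable and $F_y$ decreases, so the rational data with $F_y(q^\infty)<F_y(q^*)$ form a recursively enumerable set.

## 6 Application

### 6.1 Exact and approximate inference

Variational inference is meant to be the tractable substitute for the posterior. Taking $\mathcal A$ to be the halting set reverses this relation.

**Corollary 1.** There are one conjugate graph, one initial belief and a constant $c>0$ such that, for every schedule, with rational data $y$ as input:

1. No algorithm computes $F_y(q^\infty(y))$ to within $c$. For at least one variable, no algorithm computes its limiting mean to within $c$.
2. Every computable stopping rule either fails to stop on some $y$, or stops on some $y$ with the free energy more than $c$ above its limit.
3. The evidence, the exact posterior means and variances, and $\min_qF_y(q)$ are computable to any accuracy.

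*Proof.* Take $c=c_*/3$. The number $F_y(q^*)$ is computable. By Theorem 1, approximating the limiting free energy, or all the limiting means, would decide the halting problem. This proves 1. A rule violating 2 would contradict 1.

For 3, $f$ is a computable continuous function, bounded by a known constant times the Gaussian prior. The integrals therefore have effective tail bounds and can be computed on compact boxes, and the evidence is positive. The priors also confine the minimizers of $F_y$ to a computable compact box, on which a grid search applies. ∎

In particular, no computable function of the data bounds the number of sweeps needed to come within $c$ of the limiting free energy. This holds with the model fixed, and it concerns only the stationary point that VMP is already approaching.

### 6.2 Coordinate descent

**Corollary 2.** There is a ridge-regularized least-squares objective of fixed size, with residuals of the form $z-w\phi$, and a fixed starting point, with the following property. In every cyclic order, exact coordinate descent converges for all responses $y$, but no algorithm approximates its limit from $y$ to a certain fixed accuracy.

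*Proof.* Use $-\log f$ as the objective. Its coordinate updates are (1) with the variances deleted. Outside the clock, let $\pi_i$ be $1$ minus the total precision of the factors with output $x_i$. Then (2) holds with $\omega_i=m_i^2$ and without the terms $v_i-\log v_i$. In Appendix B, take $V=U_\chi+TU_1$ and omit the elimination of variances. All remaining estimates apply with the variance deviations set to zero. ∎

## 7 Related Work

The alphabet and the language analogy are due to Lukashchuk et al. (2026). Their universality result approximates continuous functions with growing graphs in a sharp-routing limit, and they conjecture that it requires a non-conjugate factor. Theorem 1 concerns computational universality, for which one conditionally conjugate graph suffices.

Convergence rates for coordinate ascent variational inference are known under contraction conditions (Bhattacharya et al., 2025; Caprio et al., 2026). Corollary 1 shows that conjugacy, proper priors and fixed dimension cannot replace such assumptions. Ackerman et al. (2019) construct computable joint distributions with noncomputable conditionals, and show that smooth observation noise restores computability. Our model has such noise, and it is the approximation that is noncomputable.

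Many dynamical systems simulate Turing machines, including piecewise-linear maps (Koiran et al., 1994), recurrent networks (Siegelmann and Sontag, 1995) and polynomial differential equations (Graça et al., 2008). Graça and Zhong (2015) give an analytic system with a noncomputable basin of attraction. These systems are not required to descend an objective.

The closest results do involve descent. Šíma and Orponen (2003) simulate space-bounded machines with Lyapunov-governed Hopfield networks, using an internal clock, and Chatziafratis et al. (2019) simulate them with online gradient descent. In both cases the dimension grows with the memory used. Cardona et al. (2021) construct a Turing-complete planar gradient field whose computations run along unbounded orbits, and whose potential has no explicit finite description. In our construction the dimension is fixed, the objective is a coercive finite formula, and every orbit has finite length. We know of no earlier undecidability result for the limit of a descent method under these conditions.

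Several tools are borrowed. Copying between registers under a clock goes back to Branicky (1995). The passage between maxima and sums is Maslov dequantization (Litvinov, 2007), and $\operatorname d$ is Hilbert's projective metric. Appendix B uses Poincaré normal forms (Arnold, 1988).

## 8 Conclusion

Three letters and the mean-field runtime form a Turing-complete language. Minimizing the free energy forces every program in it to converge, but does not make the limit predictable.

This is a worst-case statement about exact arithmetic. The graph is large, its constants and initial belief are tuned to a degenerate saddle, and the simulation is exponentially slow. We make no claim about typical models or about random or adaptive schedules. The result does show that any effective guarantee for reaching the VMP limit needs assumptions beyond closed-form updates.

## Appendix A: The Program Word

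This appendix proves Lemma 1.

**A piecewise-linear step.** Encode a configuration at scale $\Theta>0$ by the following entries: $\Theta$ itself, $\Theta$ times the indicator of each state, $\Theta$ times the indicator of not having halted, and $\Theta$ times each counter.

The function $\min(\Theta,\max(0,3z-\Theta))$ equals $0$ for $z\le\Theta/3$ and $\Theta$ for $z\ge2\Theta/3$. It therefore restores the state entries exactly and tests the counters for zero. On $\{0,\Theta\}$, Boolean operations are given by $\min$, $\max$ and $z\mapsto\Theta-z$. With these we compute the next state and the increment and decrement flags. We add and subtract the flags from the counter entries, and then double all entries, including $\Theta$. This defines a map $\Psi$ built from $+$, $-$, $\max$ and $0$.

**From maxima to layers.** Replace these four operations by $\times$, $\div$, $+$ and $1$. We have $0\le\log_4(4^z+4^{z'})-\max(z,z')\le1/2$, and the original operations are Lipschitz. So in base-$4$ logarithms the resulting rational map differs from $\Psi$ by a bounded amount.

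Add a homogenizing coordinate and clear denominators. This yields nonzero homogeneous polynomials with nonnegative integer coefficients. After multiplying by a power of the new coordinate, their common degree is $2^L$ with $L\ge3$.

Register $0$ holds two copies of each coordinate. Let $H,H'$ be the copies for the halting state and $R,R'$ those for not having halted. For $0<k<L$, register $k$ holds two copies of each monomial of degree $2^k$. The layer $Q_k$ forms such a monomial by multiplying a first copy and a second copy of monomials of half the degree. The last layer sums such products to form the polynomials.

Let $e(n,N)$ encode the initial configuration at scale $N^2$, with entry $0$ for the homogenizing coordinate.

**Errors.** Layers are monotone and homogeneous of degree two, so $\operatorname d(Qx,Qx')\le2\operatorname d(x,x')$. The two copies in $x_{iL}$ agree up to a bounded factor. Let $z_i$ be the base-$4$ logarithm of the first copies, after division by the homogenizing coordinate. Then $|z_{i+1}-\Psi(z_i)|\le C$, so the scale entry satisfies $|2^{-i}\Theta_i-N^2|\le C$.

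Suppose the tests have been correct before step $i$. Then the state entries of $z_i$ are within $C$ of their correct values at scale $\Theta_i$. Counters are at most $N+i$. So the error $\epsilon_i$ of a counter entry, measured at scale $\Theta_i$, obeys
$$|\epsilon_0|\le CN,\qquad|\epsilon_i|\le2|\epsilon_{i-1}|+C(N+i).$$
Thus $|\epsilon_i|\le CN2^i\le\Theta_i/3$ for large $N$, and the tests at step $i$ are correct too.

All entries of $z_i$ are $O(N^2(N+i)2^i)$. Each step of the sequence at most doubles the spread and adds a constant, which gives (a). The two flags differ by $\Theta_i+O(1)$ in the correct direction, which gives (b). ∎

## Appendix B: The Clock Word

This appendix proves Lemma 2.

### B.1 The graph

Fix a rational $\mu\in(0,\beta_0)$. Take variables $u_1,u_2,u_3$, and a variable $p_P$ for every signed monomial $P=\pm u_1^ju_2^k$ of degree $1$ to $11$. For each signed monomial of degree at least $2$, fix a factorization $P=P'u_{i(P)}$. Put
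$$
\begin{aligned}
U_\chi={}&\frac\mu2(u_1+u_2+u_3)^2+\frac12\sum_{\deg P=1}(p_P-P)^2+\frac12\sum_{2\le\deg P\le11}(p_P-p_{P'}u_{i(P)})^2\\
&-\sum_P\chi_P\,p_{P'}u_{i(P)}.
\end{aligned}
$$
The last sum runs over the monomials with sign $+$ and degree $2$ to $12$.

For $T>0$, realize each square in the third term by a softdot of precision $1/T$. Expand the other terms into diagonal terms $k_ix_i^2/2$ and bilinear terms $-Jw\phi$. Set $\pi_i=1+k_i/T$, and add $[J/T\mid w,\phi]_1$ for each bilinear term. This is a conjugate graph with
$$-\log f=U_\chi/T+U_1+\mathrm{const}.$$
Here $U_1=\frac12\sum x_i^2+\frac12\sum w^2\phi^2$, with the second sum over the bilinear terms, does not depend on $\chi$ or $T$.

### B.2 Flattening the free energy

Substituting $v_i=T\nu_i$ gives $TF=U_\chi(m)+T\,\Xi(m,\nu,T)+\mathrm{const}$, where
$$\Xi=U_1(m)+\frac12\sum_i\big(\nu_i\,\partial_i^2U_\chi(m)-\log\nu_i\big)+O(T).$$
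The remainder is a polynomial. The second derivatives $\partial_i^2U_\chi$ are positive and independent of $\chi$. So near $m=0$, $T=0$, the function $\Xi$ has a nondegenerate minimizer $\nu(m,T)$, analytic in its arguments. Put $V=U_\chi+T\,\Xi(m,\nu(m,T),T)$.

At $\chi=0$, $T=0$, the Hessian of $V$ at the origin is positive definite in the means other than $u=(u_1,u_2)$. Minimizing locally over them gives analytic functions $m(u;\chi,T)$ and $W(u;\chi,T)=V(m(u))$. No term of $F$ is linear in $m$, so $m(0)=0$ and $\nabla W(0)=0$. At $\chi=0$, $T=0$ we have
$$u_3=-u_1-u_2,\qquad p_P=P(u),\qquad W\equiv0,\qquad\partial W/\partial\chi_P=-P(u).$$

Let $K=\partial_um(0)$ and $\mathsf H=\nabla^2V(0)$. Let $\mathsf D$ be the diagonal of $\mathsf H$, and put $S=\frac12K^\top\mathsf DK$. We impose
$$W(u)-W(0)=T(u^\top Su)^6+O(|u|^{13}).\tag{15}$$
This is one equation for each $\chi_P$. It holds at $\chi=0$, $T=0$, where its Jacobian in $\chi$ is minus the identity. The implicit function theorem gives a solution $\chi(T)\to0$. Logarithms enter these equations only through their derivatives, so the system is semialgebraic over $\mathbb Q$. For small rational $T$, its isolated solution $\chi(T)$ is algebraic, as are $S$ and the stationary variances.

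At $T=0$, the degree-$8$ truncations of the functions $p_P(u)$ include both signs of every monomial of degree $1$ to $8$. They therefore positively span the polynomials of degree at most $8$ without constant term, and this persists for small $T$. Identify $S^{1/2}u$ with $re^{\mathrm i\pi s/L}$. Then $-r^8\lambda(\pm s-k)$ and $-r^6h(s)$ are such polynomials, with algebraic coefficients. Choose $\ell_k^\pm$ and $\ell_*$ to be nonnegative algebraic combinations of the $p_P$ with these truncations. None of these choices involves the schedule.

### B.3 The rotation

Fix a schedule, and let $\Phi$ be the sweep map on the parameters $q=(m,\nu)$. No term of $F$ contains both $m_i$ and $v_i$, so a sweep is a sequence of exact coordinate minimizations. Each partial derivative vanishes just after its update. Hence
$$\nabla(TF)(q)=-\tilde A(q)\,(\Phi(q)-q),\tag{16}$$
where $\tilde A$ is analytic. At the stationary belief, $\tilde A$ is the lower triangle of the Hessian in schedule order, including the diagonal.

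That Hessian has no mean–variance entries, and its variance block is positive definite. By (15), its mean block $\mathsf H$ is positive semidefinite with kernel $\operatorname{range}K$. For a positive semidefinite matrix with positive diagonal, the powers of the Gauss–Seidel matrix converge (Keller, 1965). So the linearization of $\Phi$ has the semisimple eigenvalue $1$ on $\operatorname{range}K$, and all its other eigenvalues lie inside the unit circle.

Let $A$ be the lower triangle of $\mathsf H$, and put $\Gamma=K^\top AK$. Since $A+A^\top=\mathsf H+\mathsf D$, the symmetric part of $\Gamma$ is $S$. Since $K^\top\mathsf H=0$, the spectral projection onto the kernel is $K\Gamma^{-1}K^\top A$. Writing $K_i$ for the rows of $K$,
$$\Gamma_{12}-\Gamma_{21}=\sum_{i\text{ after }j}\mathsf H_{ij}\det(K_i,K_j).$$

At $T=0$ only the three pairs among $u_1,u_2,u_3$ contribute. Their rows are $(1,0)$, $(0,1)$ and $(-1,-1)$, and the three cyclic determinants equal $1$. So the sum is $\pm\mu$ in every order. Also $S\succeq2\,\mathrm{Id}$ at $T=0$. Hence, for small $T$ and every schedule, $S^{-1/2}\Gamma S^{-1/2}$ acts on $\mathbb C$ as multiplication by $1+\mathrm i\beta'$, with $0<|\beta'|<\beta_0$.

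### B.4 The normal form

Start from the linear coordinate $\zeta=S^{1/2}\Gamma^{-1}K^\top Am$ and a coordinate $\eta$ on the stable subspace. A nonempty product of stable eigenvalues never equals $1$. So, through degree $11$, the Poincaré normal form procedure removes all terms containing $\eta$ from the $\zeta$-equation, and all terms in $\zeta$ alone from the $\eta$-equation. In a suitable norm,
$$\zeta^+=\zeta+\sum_{j=2}^{11}\psi_j(\zeta)+O(r^{12}+|\eta|^{12}),\qquad|\eta^+|\le(1-c)|\eta|+O(r^{12}),$$
where $\psi_j$ is a homogeneous polynomial of degree $j$ in $\zeta,\bar\zeta$.

Let $j\le11$, and suppose the $\psi$ of lower degree vanish. On the surface $\eta=0$, (16) gives
$$\nabla(TF)=-AKS^{-1/2}\psi_j+O(r^{j+1}).$$
The gradient is thus $O(r^j)$, so the point is within $O(r^j)$ of the partial minimizer with the same $u=S^{-1/2}\zeta+O(r^2)$. Expand the gradient about that minimizer and multiply by $K^\top$. Since $K^\top\mathsf H=0$,
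$$\Gamma S^{-1/2}\psi_j=-\nabla W(u)+O(r^{j+1}).$$
By (15) and induction, $\psi_j=0$ for $j<11$ and $(1+\mathrm i\beta')\psi_{11}=-12Tr^{10}\zeta$. Put $\beta=|\beta'|$ and $\gamma=12T/(1+\beta^2)$. If $\beta'<0$, replace $\zeta$ by $\bar\zeta$, which exchanges the labels $\pm$. This proves (a).

The surface $\eta=0$ lies within $O(r^{11})$ of the partial minimizers, which gives (b). The gradient on it is $O(r^{11})$, so Taylor expansion gives (c).

Finally, adding $\mathbf f$ to the numerators amounts to sweeping on $F-f_1u_1-f_2u_2$. To first order this moves $\zeta^+$ by $TS^{1/2}\Gamma^{-1}\mathbf f$, conjugated if $\beta'<0$. This map is invertible, which proves (d). ∎
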